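# Incentivizing Combinatorial Exploration from Total Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a platform that recommends bundles of items to users who comply only when it benefits them. Known algorithms for this problem ask each user to report a reward for every item. What if users report only the total? Without incentives, this costs a polynomial factor in regret. We show that with incentives it can stop learning forever, already for three bundles and uniform priors. For Beta-Bernoulli priors and an arbitrary family of bundles, we determine exactly which bundles can be explored, and we give an incentive-compatible algorithm that explores them all. Nothing is lost for matroids, paths in acyclic networks, or bipartite perfect matchings, while other families lose almost all of the reward. Finally, we find the exact number of itemized reports that restores learning for every family. It depends on neither the number of items nor the time horizon, and for identical priors it is one.

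## 1 Introduction

In *incentivized exploration*, a planner recommends actions to a sequence of self-interested users and learns from their outcomes. Each recommendation must be *Bayesian incentive-compatible* (BIC): a user who knows the prior and the algorithm, but not the history, must be willing to follow it. Hu, Ngo, Slivkins and Wu (2022) brought this problem to combinatorial action sets, where an *arm* is a set of *atoms* and its reward is the sum of theirs. For independent Beta priors and Bernoulli rewards, they showed how to sample every atom and then hand over to Thompson Sampling.

Their users itemize: they report the reward of each atom in the arm. But a customer often rates a whole outfit, and a driver may know only the duration of the whole trip. We ask what the itemization is needed for. In ordinary bandits it only improves the dependence on the number of atoms, since totals already give $\sqrt T$ regret.

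With incentives it matters much more. Take six atoms with uniform priors, and the arms
$$\{1,2,3\},\qquad \{4,5,6\},\qquad \{1,4\}. \tag{1}$$
While only the first two arms have been played, totals cannot distinguish the atoms within a triple. So, whatever the planner reveals, the expected reward of $\{1,4\}$ is a third of the sum of the other two expected rewards. No user ever tries this arm, although it is the best one with probability $1/36$.

**Our contributions.** We characterize the explorable arms for every family of arms and all Beta priors. They are the unions of cells of a canonical partition of the $d$ atoms. This partition can be computed by linear programming, and depends on the priors only through their likelihood-ratio order. No BIC algorithm ever plays another arm. One BIC algorithm samples all explorable arms in $\exp(O(d^3\log d))$ rounds and then runs Thompson Sampling on them. This determines the optimal Bayesian regret up to an additive $O(\sqrt T)$.

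Next, we apply the characterization. All arms are explorable for matroid bases, paths in a directed acyclic graph, and bipartite perfect matchings. The last two families need only an unbiased rating of the total. Perfect matchings in general graphs can fail, and in some families every BIC algorithm earns an arbitrarily small fraction of the optimum.

Finally, we let the planner request a few itemized reports. We find the exact number that suffices for all families. It is a constant determined by the per-atom priors, even though so few reports may leave almost all atoms unobserved individually.

**Discussion.** The obstruction is not statistical. In (1), samples of $\{1,4\}$ would reveal its mean, but the planner cannot obtain the first sample. Itemized reports help because they let the planner tell apart atoms that have always been played together.

The exact characterization is specific to Beta-Bernoulli priors. Like Hu et al., we obtain an exploration time exponential in $\mathrm{poly}(d)$. Exponential time is unavoidable (Remark 3.4), but we do not determine the exponent. We also do not claim that our bandit algorithms are computationally efficient.

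**Related work.** The model is due to Kremer et al. (2014). Mansour et al. (2020) introduced hidden exploration, and noted that some correlated priors make exploration impossible. For independent arms, Sellke and Slivkins (2021) characterized explorability by a pairwise condition: $\Pr[\mu(A')<\mathbb E\mu(A)]>0$ for all $A'\ne A$, where $\mu$ is the mean reward. All our instances, including (1), satisfy it.

Closest to our characterization is Mansour et al. (2022), who identify the explorable actions inductively when the state space is finite and utilities are deterministic. With noise, they compete against policies that are BIC with a fixed margin. We handle a continuum of states, noise and exact ties, and obtain a combinatorial answer.

Sellke (2023) sped up the initial exploration of Hu et al., again with itemized feedback. Total rewards form a linear bandit, and there Thompson Sampling is known to be BIC after a warm start under suitable assumptions (Sellke, 2023; Kalvit et al., 2024). Collecting the warm start can take exponential time (Sellke, 2023), or polynomial time when the actions form a ball (Schiffer and Sellke, 2025). We decide when it can be collected at all for combinatorial actions. For the two feedback models without incentives, see Audibert et al. (2014).

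## 2 Problem Formulation and Preliminaries

**Total rewards.** There are $d$ atoms and a family $\mathcal A$ of $K\ge2$ arms $A\subset[d]$. Every atom lies in some arm, and no arm contains another. The means $\theta_\ell\sim\mathrm{Beta}(\alpha_\ell,\beta_\ell)$ are independent. In each round $t$, every atom $\ell$ draws an independent $\mathrm{Bernoulli}(\theta_\ell)$ reward. The algorithm recommends an arm $A^{(t)}$ and observes only the sum of the rewards of its atoms.

For $w\in\mathbb R^d$, write $w(A)=\sum_{\ell\in A}w_\ell$, and call $A$ *best for $w$* if it maximizes this sum over $\mathcal A$. Let $\mu(A)=\theta(A)$. Bayesian regret over $T$ rounds is $\sum_{t\le T}\mathbb E[\max_A\mu(A)-\mu(A^{(t)})]$.

**Incentive-compatibility.** Round $t$ is BIC if
$$\mathbb E\big[(\mu(A)-\mu(A'))\,\mathbf 1\{A^{(t)}=A\}\big]\ge0\qquad\text{for all arms }A,A'. \tag{2}$$
Equivalently, each arm $A$ recommended with positive probability is best for $\mathbb E[\theta\mid A^{(t)}=A]$. An algorithm is BIC if all its rounds are.

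**Conventions.** The per-atom priors come from a finite collection $\mathcal C$, and constants in $O(\cdot)$ may depend on $\mathcal C$. Let $\theta^0=\mathbb E\theta$, and let $\tau$ be the least mean of a prior in $\mathcal C$. *Thompson Sampling on* $\mathcal B\subset\mathcal A$ recommends each $A\in\mathcal B$ with the posterior probability that it maximizes $\mu$ over $\mathcal B$.

**Building BIC rounds.** An event is *observed* if it is determined by the algorithm's past feedback and its coin flips. To *offer $A$ on $G$* is to recommend $A$ if $G$ occurs, and otherwise an arm with the largest posterior mean given all the algorithm knows. Adapting a term of Sellke and Slivkins, an observed event $G$ *pads $A$ by $\lambda$* if $\mathbb E[(\mu(A)-\mu(A'))\mathbf 1_G]\ge\lambda$ for all $A'\neq A$. The next lemma is standard (Mansour et al., 2020, 2022).

**Lemma 2.1.** *The following rounds are BIC.*

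*(a) Offering $A$ on an observed event $G$, if $A$ is best for $\mathbb E[\theta\mid G]$.*

*(b) Repeating the recommendation of a fixed earlier BIC round.*

*(c) Offering $A$ on $G\cup Z$, if $G$ pads $A$ by $\lambda$ and $Z$ is observed with $\Pr[Z]\le\lambda/d$.*

*Proof.* In (a), both $G$ and its complement contribute nonnegatively to (2). In (b), the left side of (2) is unchanged. In (c), $\mathbb E[(\mu(A)-\mu(A'))\mathbf 1_{G\cup Z}]\ge\lambda-d\Pr[Z]\ge0$, so (a) applies. ∎

## 3 The explorable arms are unions of cells

Our main result describes the explorable arms through a partition of the atoms.

Write $\ell\preceq k$ if $\alpha_\ell\le\alpha_k$ and $\beta_\ell\ge\beta_k$. This is the likelihood-ratio order on Beta priors. Write $\ell\prec k$ if, in addition, the two priors differ.

Let $\Pi$ be a partition of $[d]$ into *cells*. An arm *respects* $\Pi$ if it is a union of cells. A vector $w\in(0,\infty)^d$ is *admissible* for $\Pi$ if, for all $\ell,k$ in the same cell,
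$$w_\ell=w_k\ \text{ when their priors are equal},\qquad w_\ell<w_k\ \text{ when }\ell\prec k.$$
Call $\Pi$ *stable* if every arm that is best for some admissible vector respects $\Pi$.

**Lemma 3.1.** *There is a stable partition $\Pi^*$ that every stable partition refines. Given $\preceq$, it can be computed in time $\mathrm{poly}(d,K)$.*

*Proof.* Start with a single cell. While some arm $A$ is best for an admissible $w$ but does not respect the current partition, split every cell along $A$. Finding such an arm takes $K$ linear programs. After fewer than $d$ splits the partition is stable.

Suppose a stable $\Pi'$ refines the partition before a split. Then $w$ is admissible for $\Pi'$, so $A$ respects $\Pi'$. Hence $\Pi'$ also refines the partition after the split. ∎

Let $\mathcal A^*$ be the set of arms that respect $\Pi^*$.

**Theorem 3.2.** *(a) Under any BIC algorithm, almost surely no arm outside $\mathcal A^*$ is ever recommended.*

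*(b) There is a BIC algorithm that, with probability one, samples every arm of $\mathcal A^*$ within $T_0=\exp(O(d^3\log d))$ rounds, and afterwards runs Thompson Sampling on $\mathcal A^*$.*

**Corollary 3.3.** *Let $\Gamma=\mathbb E[\max_{A\in\mathcal A}\mu(A)-\max_{A\in\mathcal A^*}\mu(A)]$. The least Bayesian regret of a BIC algorithm lies between $\Gamma T$ and*
$$\Gamma T+dT_0+d\sqrt{dT\ln K/2}.$$
*It is sublinear in $T$ if and only if $\mathcal A^*=\mathcal A$.*

*Proof.* In a $d$-dimensional linear bandit with $K$ actions and rewards in $[0,1]$, Thompson Sampling has Bayesian regret at most $\sqrt{dT\ln K/2}$ under any prior (Russo and Van Roy, 2016). Rescale by $d$ and apply Theorem 3.2. Every arm $A$ is uniquely best when $\theta$ is near its indicator vector $\mathbf 1_A$. So $\Gamma>0$ unless $\mathcal A^*=\mathcal A$. ∎

**Remark 3.4.** Exponential time is needed even with itemized feedback. Take uniform priors and the arms $[d-1]$ and $\{d\}$. If $\{d\}$ is surely sampled within $T_0$ rounds, some round recommends it with probability at least $1/T_0$. By (2) and Markov's inequality,
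$$\frac1{2T_0}\le\Pr[\mu([d-1])\le2]\le\frac{2^{d-1}}{(d-1)!}.$$

**Remark 3.5.** Almost all of the reward can be lost. Arrange atoms with a common prior of mean $\tau$ in $m-1$ rows of length $m\ge3$. The arms are the rows and the transversals, which take one atom from each row. The partition into rows is stable, because admissible vectors are constant on rows. So only rows are explorable, and they earn at most $\tau m+O(\sqrt{m\log m})$ per round in expectation. The best transversal earns $(1-o(1))m$. The ratio tends to $\tau$, which can be arbitrarily small.

*Proof Sketch for Theorem 3.2 (full proof in Appendix A).* The arms played so far partition the atoms into cells of atoms that always appear together. The likelihood is symmetric within each cell, which forces every posterior mean to be admissible. This gives (a).

For (b), we show that admissibility is the only constraint. Totals reveal the unordered values of $\theta$ in each cell, and the prior decides which atom is believed to hold which value. We place these values near $0$ and $1$ at carefully chosen scales. Duality for an assignment problem then shows that any upward-closed set of atoms can be made to look like the set of good ones. The indicators of these sets are the vertices of an order polytope (Stanley, 1986). Mixing the corresponding events hits a desired admissible vector exactly, which handles ties. The algorithm can therefore carry out the splitting procedure of Lemma 3.1. ∎

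### 3.1 Families for which totals suffice

Say that $\mathcal A$ has *standard form* if the convex hull of its indicator vectors equals $\{x\ge0:Mx=b\}$ for some $M$ and $b$. With edges as atoms, two examples are the source-sink paths of a directed acyclic graph and the perfect matchings of a bipartite graph.

**Theorem 3.6.** *If $\mathcal A$ has standard form, or is the set of bases of a matroid, then $\mathcal A^*=\mathcal A$ for all Beta priors.*

**Remark 3.7.** The theorem fails for perfect matchings of the triangular prism. Three of its four matchings contain one rung each and partition the edges. The fourth consists of the three rungs.

With identical priors all four are explorable, since constant vectors are admissible. Now suppose the rungs are $\prec$ the other edges, by however little. Under an admissible vector for the partition into three matchings, each rung carries less than a third of its matching's weight. So this partition is stable, and the fourth matching is never played.

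Theorem 3.2 uses the whole distribution of the total. For paths and bipartite matchings, its mean is enough. A *rating* of $A$ is a random number in $[0,d]$ with mean $\mu(A)$, drawn afresh in each round from a known law that depends only on $(\theta_\ell)_{\ell\in A}$. A scaled thumbs-up bit is an example.

**Theorem 3.8.** *Let $\mathcal A$ be the source-sink paths of a directed acyclic graph, or the perfect matchings of a bipartite graph. Using only ratings, a BIC algorithm can sample every arm within $\exp(O(d^2\log d))$ rounds and then run Thompson Sampling on $\mathcal A$.*

Both theorems are proved in Appendix B, by finding a posterior mean under which all explored arms tie.

## 4 A constant number of itemized reports suffices

Now let the algorithm ask a user, after she has acted, for an *itemized report*: the rewards of all atoms in her arm. Define
$$\Delta=\max\,\min(\alpha'-\alpha,\ \beta-\beta'),\qquad R=\lfloor\Delta\rfloor+1,$$
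where the maximum is over ordered pairs of priors $\mathrm{Beta}(\alpha,\beta)$, $\mathrm{Beta}(\alpha',\beta')$ in $\mathcal C$, possibly equal. In particular, $R=1$ if all priors share one of their two parameters.

**Theorem 4.1.** *(a) For every family $\mathcal A$ and all priors from $\mathcal C$, some BIC algorithm requests at most $R$ reports in every run, samples every arm within $T_0=\exp(O(d^3\log d))$ rounds, and then runs Thompson Sampling on $\mathcal A$. Its Bayesian regret is at most $dT_0+d\sqrt{dT\ln K/2}$.*

*(b) For the arms (1) and suitable priors from $\mathcal C$, every BIC algorithm limited to $R-1$ reports has linear Bayesian regret.*

*Proof Sketch (full proof in Appendix C).* Reports shift the Beta parameters, and $R$ of them can undo any comparison in $\preceq$. Spent on the right arm, they force some cell to split. Up to $d-1$ splits may be needed, but these can take place on disjoint random events. Users cannot tell which event occurred, so incentives earned on one event pay for exploration on another, where no report has been spent. ∎

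## A The characterization (proof of Theorem 3.2)

### A.1 Symmetric evidence: proof of part (a)

The first lemma is the classical interchange argument for the likelihood-ratio order (Shanthikumar and Yao, 1991).

**Lemma A.1.** *Let $G$ be an event of positive probability. If $q(\theta)=\Pr[G\mid\theta]$ is invariant under permutations within the cells of $\Pi$, then $\mathbb E[\theta\mid G]$ is admissible for $\Pi$.*

*Proof.* All coordinates are positive. Let $f_j$ be the density of $\theta_j$, and let $\ell,k$ share a cell. Interchanging $x_\ell$ and $x_k$ gives
$$2\,\mathbb E[(\theta_k-\theta_\ell)\mathbf 1_G]=\int (x_k-x_\ell)\big(f_k(x_k)f_\ell(x_\ell)-f_k(x_\ell)f_\ell(x_k)\big)\,q(x)\prod_{j\ne k,\ell}f_j(x_j)\,dx.$$
The integral vanishes if the priors are equal. If $\ell\prec k$, then $f_k/f_\ell$ is strictly increasing, so the product of the first two factors is positive almost everywhere. ∎

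Suppose that all arms played before round $t$ respect $\Pi^*$. Given $\theta$, the probability of a history is a product of choice probabilities, which do not involve $\theta$, and probabilities of totals, which are symmetric within cells. Hence $\mathbb E[\theta\mid A^{(t)}=A]$ is admissible. If round $t$ is BIC, stability gives $A\in\mathcal A^*$. Part (a) follows by induction.

### A.2 What totals can make a user believe

For a set $\mathcal E$ of arms, let $\Pi(\mathcal E)$ put two atoms in the same cell when they belong to the same arms of $\mathcal E$.

A *test* on $\mathcal E$ is a function $q$, with values in $[0,1]$, of $n$ fresh totals from each arm of $\mathcal E$. It *passes* if $\xi\le q$, where $\xi$ is a fresh uniform number in $(0,1]$. Its *posterior mean* is
$$\mathbb E[\theta\mid\text{pass}]=\mathbb E[\theta q]/\mathbb E[q].$$

In this subsection $\mathcal E$ covers $[d]$ and $\Pi=\Pi(\mathcal E)$. Call $W\subset[d]$ *upward closed* if $k\in W$ whenever $k$ shares a cell with some $\ell\in W$ such that $\ell\preceq k$.

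**Lemma A.2.** *For upward closed $W$, there are integers $1\le s_\ell\le O(1)$ with the following property. Put*
$$c(k,\ell)=\begin{cases}s_\ell\beta_k,&\ell\in W,\\ s_\ell\alpha_k,&\ell\notin W.\end{cases}$$
*Every permutation $\sigma$ that preserves each cell and has $\sigma(W)\ne W$ satisfies*
$$\sum_kc(k,\sigma(k))\ge1+\sum_kc(k,k).$$

*Proof.* Work in one cell $C$. Let
$$g(a)=\max\{\beta_k:k\in W\cap C,\ \alpha_k\le a\},$$
with $\max\emptyset=0$. Then $\beta_k\le g(\alpha_k)$ for $k\in W\cap C$. Upward closure gives $\beta_k>g(\alpha_k)$ for $k\in C\setminus W$. For small $\epsilon>0$, the strictly increasing function $h(a)=g(a)+\epsilon a$ therefore has $\beta_k<h(\alpha_k)$ on $W\cap C$ and $\beta_k>h(\alpha_k)$ on $C\setminus W$.

Consider $F_1(b)=-e^{-Mb}$ and $F_0(a)=-e^{-Mh(a)}$ on the finitely many values of $\beta$ and $\alpha$, respectively. As $M\to\infty$, each slope between consecutive points becomes negligible relative to the preceding slope. So for large $M$, both functions have positive, strictly decreasing slopes. We can then choose positive rationals $s_\ell$ such that, for all $k\in C$,
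$$s_\ell(\beta_k-\beta_\ell)\ge F_1(\beta_k)-F_1(\beta_\ell)\qquad\text{if }\ell\in W,$$
$$s_\ell(\alpha_k-\alpha_\ell)\ge F_0(\alpha_k)-F_0(\alpha_\ell)\qquad\text{if }\ell\notin W.$$
Multiply $F_0$, $F_1$ and the $s_\ell$ by a common factor, so that the $s_\ell$ are integers and $|F_1(\beta_k)-F_0(\alpha_k)|\ge1$ on $C$.

Let $\phi_k=\min(F_1(\beta_k),F_0(\alpha_k))$. This minimum is attained by $F_1$ on $W$ and by $F_0$ off $W$. Hence
$$c(k,\ell)-c(\ell,\ell)\ge\phi_k-\phi_\ell+\mathbf 1\{\text{exactly one of }k,\ell\text{ is in }W\}.$$
Set $\ell=\sigma(k)$ and sum over $k$ in all cells. The $\phi$ terms cancel, giving the claim.

The construction depends only on which priors occur in $C\cap W$ and in $C\setminus W$. There are finitely many possibilities, so $s_\ell=O(1)$. ∎

From now on let $\delta=1/(8\,(d+1)!)$.

**Lemma A.3.** *For upward closed $W$, there is a $\{0,1\}$-valued test with $n\le d^{O(d^2)}$ that passes with probability at least $d^{-O(d^2)}$, and whose posterior mean is within $\delta$ of $\mathbf 1_W$ in every coordinate.*

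*Proof.* Take the integers $s_\ell$ from Lemma A.2, and let $s=\max_\ell s_\ell$. We choose $\eta\le1/(12d)$ at the end; no constant below depends on it.

*Intervals.* For $\ell\notin W$ let $J_\ell=(3\ell\,\eta^{s_\ell},\,(3\ell+3)\,\eta^{s_\ell})$. For $\ell\in W$, let $J_\ell$ be the image of this interval under $x\mapsto1-x$. These open intervals are disjoint, and none contains $1/2$. Let $I_\ell$ be the middle third of $J_\ell$.

By the form of the Beta density, both $\Pr[\theta_k\in I_\ell]$ and $\Pr[\theta_k\in J_\ell]$ are within a factor $d^{O(1)}$ of $\eta^{c(k,\ell)}$. Thus
$$\pi:=\Pr[\theta_k\in I_k\text{ for all }k]\ge\eta^{O(d)}.$$
By Lemma A.2, every cell-preserving $\sigma$ with $\sigma(W)\neq W$ has
$$\Pr[\theta_k\in J_{\sigma(k)}\text{ for all }k]\le d^{O(d)}\eta\,\pi. \tag{3}$$

*The test.* If $Y$ is a total of arm $B$, independence of the atoms' rewards gives
$$\mathbb E\big[(z-1)^Yz^{|B|-Y}\,\big|\,\theta\big]=\prod_{k\in B}(z-\theta_k)=:p_B(z).$$
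For $z\in[0,1]$ the variable on the left lies in $[-1,1]$. Let $\hat p_B(z)$ be its average over the $n$ samples, and put $\epsilon=\eta^{sd}/3$. The test passes if, for all $B\in\mathcal E$ and $\ell\in B$, the estimate $\hat p_B$ is above $\epsilon$ at one endpoint of $J_\ell$ and below $-\epsilon$ at the other.

Call the data *accurate* if all these estimates err by at most $\epsilon$. By Hoeffding's inequality, accuracy fails with probability at most $4d\,2^de^{-n\epsilon^2/2}$. This is at most $\eta\pi$ for some $n=\eta^{-O(d)}$.

*Probability of passing.* Suppose $\theta_k\in I_k$ for all $k$. Then $p_B$ changes sign across each $J_\ell$ with $\ell\in B$, and $|p_B|\ge\eta^{sd}=3\epsilon$ at the endpoints. So accurate data pass, and $\Pr[\text{pass}]\ge\pi/2$.

*Posterior mean.* Suppose accurate data pass. Then $p_B$ has a root in each $J_\ell$ with $\ell\in B$, and these account for all of its roots. Since $\mathcal E$ covers $[d]$, the relation $\theta_k\in J_{\sigma(k)}$ defines a map $\sigma:[d]\to[d]$, with $\sigma(B)=B$ for all $B\in\mathcal E$. This map is onto, so it is a permutation, and it preserves each cell.

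If $\sigma(W)=W$, then $\|\theta-\mathbf 1_W\|_\infty\le6d\eta$. By (3), all other permutations, together with inaccurate data, have probability at most $d^{O(d)}\eta\pi$. So the posterior mean is within $d^{O(d)}\eta$ of $\mathbf 1_W$. A suitable $\eta=d^{-O(d)}$ makes this at most $\delta$, and gives the stated bounds on $n$ and $\Pr[\text{pass}]$. ∎

**Lemma A.4.** *Suppose $A$ is best for some admissible vector. Then $A$ is best for the posterior mean of a test with $n\le d^{O(d^2)}$ and $q\ge d^{-O(d^2)}$ everywhere.*

*Proof.* Let $L$ be the space of vectors that agree on any two atoms sharing both a cell and a prior. Let
$$D=\{x\in[0,1]^d:x_\ell\le x_k\text{ whenever }\ell\preceq k\text{ share a cell}\}\subset L.$$
Every $x\in D$ equals $\int_0^1\mathbf 1_{\{\ell:\,x_\ell>u\}}\,du$. So $D$ is the convex hull of the vectors $\mathbf 1_W$ with $W$ upward closed.

Maximize $\gamma\ge0$ over $w\in L$ subject to the following constraints:

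- $w\in[\gamma,1-\gamma]^d$;
- $w_k-w_\ell\ge\gamma$ whenever $\ell\prec k$ share a cell;
- $w(A)\ge w(A')$ for all arms $A'$.

Scaling down the given admissible vector shows that the optimum is positive. The program has $d+1$ variables and coefficients in $\{0,\pm1\}$, so Cramer's rule gives $\gamma\ge1/(d+1)!=8\delta$. Fix an optimal $w$. Then $D$ contains all points of $L$ within $4\delta$ of $w$ in the sup norm.

Run the tests of Lemma A.3 for all $W$ on common samples. Let $G_W$ be their passing events and $u_W$ their posterior means. By Lemma A.1, $u_W\in L$. Every linear functional $\psi$ on $L$ of dual norm one satisfies
$$\max_W\psi(u_W)\ge\max_W\psi(\mathbf 1_W)-\delta\ge\psi(w)+3\delta.$$
By separation, the convex hull of the $u_W$ contains all points of $L$ within $3\delta$ of $w$. Since $\theta^0\in L$, we can write $w+\delta(w-\theta^0)$ as a convex combination $\sum_Wa_Wu_W$. With $\rho=\min_W\Pr[G_W]$, set
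$$q=\frac\rho2\Big(\delta+\sum_Wa_W\frac{\mathbf 1_{G_W}}{\Pr[G_W]}\Big). \tag{4}$$
Then $\rho\delta/2\le q\le1$, and the posterior mean is $(\delta\theta^0+\sum_Wa_Wu_W)/(1+\delta)=w$. ∎

### A.3 The algorithm: proof of part (b)

Let $Q=d^{O(d^2)}$ be large enough to bound the sample sizes and inverse probabilities of all tests used below.

An algorithm *seeds* $\mathcal E$ on an event $Z$ if $Z$ depends only on its coin flips, and each $B\in\mathcal E$ has a fixed round in which it is recommended whenever $Z$ occurs. By Lemma 2.1(b), it can then run any test on $Z$ using $n|\mathcal E|$ more BIC rounds. Since $Z$ is independent of $\theta$ and the rewards, $\mathbb E[\theta\mid Z,\text{pass}]$ is the test's posterior mean.

**Extending a seed.** Suppose a test has $q\ge\epsilon$ everywhere, and $A$ is best for its posterior mean. Offer $A$ on $Z\cap\{\text{pass}\}$. This is BIC by Lemma 2.1(a), and seeds $\mathcal E\cup\{A\}$ on $Z\cap\{\xi\le\epsilon\}$. The seed's probability is multiplied by $\epsilon$.

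The algorithm starts with $\mathcal E=\emptyset$, seeded on the sure event, and takes four steps.

**Step 1: cover the atoms.** We use the all-zeros event of Hu et al., as in Lemma 4.1 of Sellke (2023). Suppose some atom is uncovered. Let $n=\lceil4d\max_\ell\alpha_\ell/\tau\rceil$, and let $G$ be the event that all totals in the test are zero.

Given $G$, each covered atom has mean at most $\tau/(4d)$. Also $\Pr[G]\ge d^{-O(d)}$, as one sees by restricting to $\theta\in[0,1/(2nd^2)]^d$ and using $|\mathcal E|\le d$. Take
$$q=\max\big(\mathbf 1_G,\ \tau\Pr[G]/(4d)\big).$$
Its posterior mean is at most $\tau/(2d)$ on covered atoms, and at least $\tau$ on uncovered ones. So every best arm contains an uncovered atom. Extend the seed by such an arm. After at most $d$ extensions, $\mathcal E$ covers $[d]$.

**Step 2: split the cells.** While $\Pi(\mathcal E)$ is unstable, some arm that does not respect it is best for an admissible vector. Extend the seed by this arm, using Lemma A.4. This happens fewer than $d$ times.

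At the end, $\Pi(\mathcal E)$ is stable, so it refines $\Pi^*$. By part (a), all arms of $\mathcal E$ respect $\Pi^*$. Hence $\Pi(\mathcal E)=\Pi^*$. The seed has probability $\Pr[Z]\ge Q^{-2d}$.

**Step 3: pad the arms.** An arm $A$ that respects $\Pi(\mathcal E)$ is upward closed. Run its test from Lemma A.3, with passing event $G_A$ and posterior mean $u$. For $A'\ne A$,
$$u(A)-u(A')\ge|A\setminus A'|-d\delta\ge1/2.$$
So $Z\cap G_A$ pads $A$ by $\lambda=\Pr[Z]/(2Q)$.

**Step 4: start Thompson Sampling.** To sample $A\in\mathcal A^*$, secretly designate one of the next $\lceil d/\lambda\rceil$ rounds uniformly at random. In each of these rounds, offer $A$ on the union of its padding event and the event that the round is designated. This is BIC by Lemma 2.1(c). Collect $N$ designated samples of each arm of $\mathcal A^*$ in this way, and then run Thompson Sampling on $\mathcal A^*$.

We check (2) for the remaining rounds by the argument of Sellke and Slivkins. Let $B^*$ maximize $\mu$ over $\mathcal A^*$. Fix distinct $A,A'\in\mathcal A^*$, let $X=\mu(A)-\mu(A')$, and let $X_t$ be its posterior mean before round $t$.

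The mean squared error of $X_t$ is at most that of the estimate from the designated samples, which is at most $d/N$. By the definition of Thompson Sampling,
$$\mathbb E[X\mathbf 1\{A^{(t)}=A\}]=\mathbb E[X_t\mathbf 1\{B^*=A\}]\ge\mathbb E[X\mathbf 1\{B^*=A\}]-\sqrt{d/N}.$$
The variable $X\mathbf 1\{B^*=A\}$ is nonnegative. It is at least $1/2$ when $\|\theta-\mathbf 1_A\|_\infty\le1/(2d)$, an event of probability at least $d^{-O(d)}$. So the right side is positive for some $N=d^{O(d)}$.

Thus $A$ beats all other arms of $\mathcal A^*$ under $w=\mathbb E[\theta\mid A^{(t)}=A]$. As in A.1, $w$ is admissible for $\Pi^*$, so its best arms lie in $\mathcal A^*$. Hence $A$ is best among all arms.

The number of rounds before Thompson Sampling is $Q^{O(d)}=\exp(O(d^3\log d))$. ∎

## B Families for which totals suffice (proofs for Section 3.1)

**Lemma B.1.** *Let $\mathcal A$ have standard form. If the best arms for $w$ cover $[d]$, then all arms are best for $w$.*

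*Proof.* The average $x$ of the best arms' indicators is strictly positive and maximizes $w$ over the polytope. For any arm $A$ and small $\epsilon>0$, the point $x+\epsilon(x-\mathbf 1_A)$ is also in the polytope. Hence $w(A)\ge\langle w,x\rangle$. ∎

**Proof of Theorem 3.6.** In both cases some positive vector $v$ gives all arms the same weight. For a matroid, take the all-ones vector. In standard form, boundedness excludes a nonzero $x\ge0$ with $Mx=0$, so Gordan's theorem gives a positive $v$ in the row space of $M$.

The vector $\theta^0$ is admissible for $\Pi^*$, and stays so if each cell is rescaled by its own positive factor. We use this twice.

- Scale up one cell until every best arm meets it. By stability such an arm contains the cell. So $\mathcal A^*$ covers $[d]$.
- Rescale $\theta^0$ to a vector $w$ with the same cell sums as $v$. All arms of $\mathcal A^*$ tie under $w$, and all best arms lie in $\mathcal A^*$. So $\mathcal A^*$ is exactly the set of best arms for $w$.

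Lemma B.1 now settles the standard-form case.

For a matroid, suppose a base $A$ and a cell $C$ have $0<|A\cap C|<|C|$. Choose $B\in\mathcal A^*$ containing $C$, and $e\in C$. Suppose some $B'\in\mathcal A^*$ misses $C$. Symmetric exchange (Brualdi, 1969) gives $f\in B'\setminus B$ such that $B-e+f$ and $B'+e-f$ are both bases. Their weights sum to $w(B)+w(B')$, so both are best for $w$. But $B-e+f$ does not respect $\Pi^*$, a contradiction.

So every arm of $\mathcal A^*$ contains $C$. Since bases have equal size, $A$ beats all these arms under the admissible vector $\mathbf 1_{[d]\setminus C}+\epsilon\theta^0$ for small $\epsilon>0$. This contradicts stability. ∎

**Proof of Theorem 3.8.** For paths, number the at most $d+1$ vertices in topological order, and give edge $(i,j)$ the weight $v_{ij}=\tau(j-i)/(2d)$. For matchings, give every edge weight $\tau/(2d)$. In both cases $v\in[\tau/(2d),1/2]^d$, and all arms have a common weight of at most $\tau/2$.

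Use tests and seeds as in Appendix A, with ratings in place of totals. Start by seeding an arm that is best for $\theta^0$. Suppose the seeded arms $\mathcal E$ have linearly independent indicators. Let $V$ be their span and $P$ the orthogonal projection onto $V$. Let $X$ be the posterior mean of $\theta$ given $n$ fresh ratings of each seeded arm.

The Gram matrix of $\mathcal E$ has determinant at least $1$ and trace at most $d^2$, so its eigenvalues are at least $d^{-2d}$. Comparing $PX$ with the least-squares estimate gives
$$\mathbb E\|P(X-\theta)\|_2\le d^{O(d)}/\sqrt n. \tag{5}$$

Fix a unit vector $u\in V$. With probability at least $d^{-O(d)}$, every $\theta_\ell-v_\ell$ has size at least $\tau/(4d)$ and satisfies $u_\ell(\theta_\ell-v_\ell)\ge0$. By (5), for some $n=d^{O(d)}$ and $\rho=d^{-O(d)}$ we get
$$\mathbb E\langle u,X-v\rangle_+\ge\rho\qquad\text{for all unit }u\in V.$$

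We now argue as in Lemma 2.2 of Schiffer and Sellke (2025). The left side is the support function of the convex set $\{\mathbb E[q_0P(X-v)]:0\le q_0\le1\}$, where $q_0$ ranges over tests. So this set contains the open ball of radius $\rho$ in $V$. With $\epsilon=\rho/d$, choose $q_0$ such that
$$\mathbb E[q_0P(X-v)]=-\epsilon P(\theta^0-v).$$
The test $q=(q_0+\epsilon)/2$ has a posterior mean $w$ with $Pw=Pv$. Under $w$, all arms in $V$ therefore tie at a weight of at most $\tau/2$.

If some atom is uncovered, it has $w_\ell\ge\tau$, so the best arms lie outside $V$. If all atoms are covered and some best arm lies in $V$, then all arms are best by Lemma B.1. Either way, unless $V$ contains every arm, we can extend the seed by an arm outside $V$. After at most $d$ extensions, $V$ contains every arm and $\Pr[Z]\ge d^{-O(d^2)}$.

Now take $n$ more ratings of each seeded arm, and let $G_A$ be the event that $A$ is best for the resulting $X$. For $A'\neq A$,
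$$\mathbb E[(\mu(A)-\mu(A'))\mathbf 1_{G_A}]\ge\mathbb E\min_{B\ne A}(X(A)-X(B))_+\ge\mathbb E\min_{B\ne A}(\mu(A)-\mu(B))_+-\frac{d^{O(d)}}{\sqrt n}.$$
For some $n=d^{O(d)}$ this is at least $d^{-O(d)}$. So $Z\cap G_A$ pads $A$ by $d^{-O(d^2)}$. Finish with Step 4, using $\mathcal A$ in place of $\mathcal A^*$ and the error bound $d^2/N$. ∎

## C Itemized reports (proof of Theorem 4.1)

**Part (a).** Run Steps 1 and 3 of A.3. This establishes the following invariant: $\mathcal E$ covers $[d]$, and every arm that respects $\Pi(\mathcal E)$ is padded by some $\lambda\in(0,1]$.

Draw a uniform $\zeta\in[0,1)$ once. While some arm $A$ does not respect $\Pi=\Pi(\mathcal E)$, run the following phase, indexed by $i=1,2,\dots$.

*Choosing a target.* Among the arms that respect $\Pi$, let $B$ maximize $|A\cap B|$. Let $C$ be a cell that meets $A\setminus B$; it is disjoint from $B$. Put
$$W_1=A\cap B,\qquad W_2=W_1\cup C,\qquad w=\mathbf 1_{W_1}+\tfrac1{2d}\mathbf 1_C.$$
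Then $w(A)\ge|W_1|+1/(2d)$.

In contrast, every arm $B'$ that respects $\Pi$ has $w(B')\le|W_1|$. This is clear if $B'$ misses $C$. If $B'$ contains $C$, the choice of $B$ forces it to miss an atom of $W_1$, and then $w(B')\le|W_1|-1/2$.

*Requesting the reports.* Let $Z_i$ be the event $\zeta\in[\frac{i-1}d,\frac{i-1+\lambda}d)$. By Lemma 2.1(c), we can seed $\mathcal E\cup\{B\}$ on $Z_i$. Adding $B$ leaves the partition unchanged. Repeat the round of $B$ another $R$ times, requesting reports only on $Z_i$.

Let $H$ be the event that, in each of these rounds, the atoms of $A\cap B$ have reward $1$ and those of $B\setminus A$ have reward $0$. Then $\Pr[H]\ge e^{-O(d)}$. Given $H$, the atoms have independent Beta priors from a finite collection determined by $\mathcal C$.

An atom $\ell\in A\cap B$ now has parameters $(\alpha_\ell+R,\beta_\ell)$, and an atom $k\in B\setminus A$ has $(\alpha_k,\beta_k+R)$. The relation $\ell\preceq k$ would require
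$$\min(\alpha_k-\alpha_\ell,\ \beta_\ell-\beta_k)\ge R>\Delta,$$
which is impossible. So $W_1$ and $W_2$ are upward closed for the updated priors.

*Splitting a cell.* Apply Lemma A.3 to the updated priors, obtaining passing events $G_1$ and $G_2$ for $W_1$ and $W_2$. Combine $H\cap G_1$ and $H\cap G_2$ as in (4), with weights $1-\frac1{2d}$ and $\frac1{2d}$. The resulting test, which also reads the reports, has $q\ge1/Q$. Its posterior mean is within $2\delta$ of $w$.

Since $2d\delta<1/(2d)$, no arm that respects $\Pi$ is best for this posterior mean. Extend the seed by a best arm, which strictly refines the partition. Then run Step 3 on fresh totals. This restores the invariant with $\lambda/(2dQ^2)$ in place of $\lambda$, and ends the phase.

There are fewer than $d$ phases. The events $Z_i$ are disjoint, so each run requests at most $R$ reports. At the end, every arm is padded by $Q^{-O(d)}$. Step 4 with $\mathcal A$ in place of $\mathcal A^*$ completes the algorithm; its last appeal to stability is not needed here. The regret bound follows as in Corollary 3.3.

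**Part (b).** Let the pair $(\alpha,\beta)$, $(\alpha',\beta')$ attain $\Delta$. In (1), give atoms $1$ and $4$ the prior $\mathrm{Beta}(\alpha,\beta)$, and the others $\mathrm{Beta}(\alpha',\beta')$.

Consider any history in which $\{1,4\}$ has not been played and at most $R-1\le\Delta$ reports were made. The posterior density is a product of Beta densities, updated by the reports, times a likelihood that is symmetric within each triple. Each Beta parameter has grown by at most $\Delta$. So $1\preceq2,3$ and $4\preceq5,6$ still hold. By Lemma A.1, the posterior mean $w$ satisfies
$$w(\{1,4\})\le\tfrac13\big(w(\{1,2,3\})+w(\{4,5,6\})\big).$$
This linear inequality survives averaging over histories. Since $w$ is positive, it prevents $\{1,4\}$ from being best. By induction over rounds, no BIC algorithm ever recommends $\{1,4\}$. This arm is uniquely best with positive probability, so Bayesian regret is linear. ∎
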